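\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\eps}{\varepsilon}

\title{The Exact Worst Case of Self-Normalized\\ Kullback--Leibler Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of $N$ normalized importance weights gives an estimator of the Kullback--Leibler (KL) divergence between a target and a proposal. Phan, Mackey and Alvarez-Melis proved that its expectation exceeds the divergence by less than $\log 2$, and asked whether this slack can be reduced. We determine the worst case exactly, for every sample size and every value $d$ of the divergence. The supremum of the expectation is $\log N-\E\log\max(B,1)$, where $B\sim\Bin(N,e^{-d})$. It follows that the optimal universal slack is an explicit Poisson constant between $0.1446$ and $0.1450$. It also follows that the slack is at most $1.16\,(e^d-1)/(N+1)$, with no assumption beyond $d<\infty$. The same proof gives the exact worst case for R\'enyi divergences of every finite positive order, which covers the reciprocal of the effective sample size. The results sharpen the known guarantees for Soft Best-of-$N$ sampling and for relative entropy coding by importance sampling.
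\end{abstract}

\section{Introduction}

Self-normalized importance sampling (SNIS) represents a target distribution $p$ by a weighted sample from a proposal $q$. Let $p$ and $q$ be densities or mass functions with a common support, and put $w\defeq p/q$. For independent draws $X_1,\dots,X_N$ from $q$, the weights are
\[
W_i\defeq w(X_i),\qquad \lambda_i\defeq \frac{W_i}{W_1+\dots+W_N}.
\]
The vector $\lambda$ can be computed without the normalizing constant of $p$, and its distance from uniform measures how poorly $q$ matches $p$. Specifically,
\[
\widehat D_N\defeq\sum_{i=1}^N\lambda_i\log(N\lambda_i)=\log N-H(\lambda)
\]
is a consistent estimator of $\KL(p\|q)=\E[W_1\log W_1]$. Here $H$ is Shannon entropy, and logarithms are natural unless a base is shown.

\citet[Theorem~1]{phan2026} proved that
\begin{equation}\label{eq:old}
\E[\widehat D_N]<\KL(p\|q)+\log 2
\end{equation}
whenever the divergence is finite. Their numerical search found no slack above $0.15$, and they left the best constant open. They also asked for distribution-free bounds on other functionals of the normalized weights. This paper answers the first question completely and the second for all power sums of $\lambda$.

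\paragraph{Main Results.}
Write $k\vee1\defeq\max(k,1)$. For $d\ge0$ define
\begin{equation}\label{eq:F}
F_N(d)\defeq\log N-\E[\log(B\vee1)],\qquad B\sim\Bin(N,e^{-d}).
\end{equation}
The first theorem describes every value that $\E[\widehat D_N]$ can take, given $N$ and the divergence.

\begin{theorem}[Exact Upper Bound]\label{thm:exact}
If $\KL(p\|q)<\infty$, then for every $N\ge1$,
\[
\E[\widehat D_N]\le F_N\big(\KL(p\|q)\big).
\]
Moreover, fix $N\ge2$ and $d>0$. As $(p,q)$ ranges over all pairs with $\KL(p\|q)=d$, the set of values of $\E[\widehat D_N]$ is exactly the open interval $(0,F_N(d))$.
\end{theorem}

The proof is in Appendix~\ref{app:thm1}. The upper endpoint is approached when $p$ is close to $q$ conditioned on an event of probability $e^{-d}$, and the weights off that event are tiny and of widely different sizes. If $B\ge1$ draws hit the event, they share the weight equally. If none does, a single draw takes nearly all of it. The lower endpoint shows that there is no positive lower bound in terms of $N$ and $d$.

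The best constant in \eqref{eq:old} comes from the Poisson limit of \eqref{eq:F}. With $K_m$ a Poisson variable of mean $m$, let
\[
C^\star\defeq\max_{m>0}\big\{\log m-\E[\log(K_m\vee1)]\big\},
\qquad
\kappa\defeq6\log2-3<1.16 .
\]
Appendix~\ref{app:num} proves that the maximizer is unique and lies in $(3.1,3.2)$, and that
\begin{equation}\label{eq:numC}
0.1446<C^\star<0.1450 .
\end{equation}

\begin{theorem}[Optimal Slack]\label{thm:slack}
Let $d=\KL(p\|q)<\infty$. For every $N\ge1$,
\begin{align}
\E[\widehat D_N]&<d+C^\star,\label{eq:const}\\
\E[\widehat D_N]&\le d+\kappa\,\frac{e^d-1}{N+1}.\label{eq:rate}
\end{align}
Neither $C^\star$ nor $\kappa$ can be replaced by a smaller universal constant. For fixed $d$, the worst-case slack satisfies $N(F_N(d)-d)\to(e^d-1)/2$ as $N\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:thm2}. Inequality \eqref{eq:const} lowers the constant in \eqref{eq:old} from $0.693$ to its optimal value. It also accounts for the largest slack reported by \citet{phan2026}, about $0.142$. That value arose with $N=320$ and a proposal giving mass $0.01$ to a copy of the target, so the expected number of useful draws was $3.2$. Inequality \eqref{eq:rate} shows that the overshoot is $O(1/N)$ even when $\E[W_1^{1+\delta}]=\infty$ for every $\delta>0$.

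The method is not specific to Shannon entropy. For $\alpha\in(0,1)\cup(1,\infty)$, define
\[
D_\alpha(p\|q)\defeq\frac{\log\E[W_1^\alpha]}{\alpha-1},
\qquad
R_{N,\alpha}\defeq\frac1{\alpha-1}\log\E\Big[\sum_{i=1}^N\lambda_i(N\lambda_i)^{\alpha-1}\Big].
\]
The first quantity is the R\'enyi divergence, and the second is the corresponding analogue of $\E[\widehat D_N]$. We set $D_1\defeq\KL$ and $R_{N,1}\defeq\E[\widehat D_N]$.

\begin{theorem}[All R\'enyi Orders]\label{thm:renyi}
Let $\alpha\in(0,1)\cup(1,\infty)$ and $d=D_\alpha(p\|q)<\infty$. For every $N\ge1$,
\[
R_{N,\alpha}\le F_{N,\alpha}(d)\defeq\frac1{\alpha-1}\log\E\Big[\Big(\frac N{B\vee1}\Big)^{\alpha-1}\Big],
\qquad B\sim\Bin(N,e^{-d}).
\]
The right side is the supremum of $R_{N,\alpha}$ over all pairs with $D_\alpha(p\|q)=d$. The smallest constant $C_\alpha$ such that $R_{N,\alpha}\le D_\alpha(p\|q)+C_\alpha$ for all $N,p,q$ is
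\[
C_\alpha=\sup_{m>0}\frac1{\alpha-1}\log\E\Big[\Big(\frac m{K_m\vee1}\Big)^{\alpha-1}\Big]<\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:thm3}. For $\alpha=2$, it gives a sharp bound for the effective sample size $\mathrm{ESS}\defeq1/\sum_i\lambda_i^2$:
\[
\E\Big[\frac1{\mathrm{ESS}}\Big]\le\E\Big[\frac1{B\vee1}\Big],\qquad B\sim\Bin\big(N,1/\E[W_1^2]\big).
\]
The next two sections carry Theorems~\ref{thm:exact} and~\ref{thm:slack} over to the applications considered by \citet{phan2026}.

\section{Sharp Guarantees for Soft Best-of-\texorpdfstring{$N$}{N}}

Fix a prompt, which we omit from the notation. Let $\pi_0$ be a base policy, $r$ a reward, and $\beta>0$ an inverse temperature with $\E_{\pi_0}[e^{\beta r}]<\infty$. Soft Best-of-$N$ \citep{verdun2025} draws $N$ responses from $\pi_0$ and returns one with probability proportional to $e^{\beta r}$. This is SNIS resampling with proposal $\pi_0$ and target $\pi_\beta\propto\pi_0e^{\beta r}$.

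Let $\pi_{N,\beta}$ be the law of the output. \citet[Theorem~2]{phan2026} show that $\KL(\pi_{N,\beta}\|\pi_0)\le\E[\widehat D_N]$, so $\E[\widehat D_N]$ is a certificate of policy shift that can be estimated from rewards alone. We can now say exactly how large this certificate can be.

\begin{corollary}[Size of the Certificate]\label{cor:sbon}
If $d_\beta\defeq\KL(\pi_\beta\|\pi_0)<\infty$, then
\[
\KL(\pi_{N,\beta}\|\pi_0)\le\E[\widehat D_N]\le F_N(d_\beta)\le d_\beta+\min\Big\{C^\star,\ \kappa\,\frac{e^{d_\beta}-1}{N+1}\Big\}.
\]
No smaller function of $(N,d_\beta)$ can replace $F_N(d_\beta)$, even for finitely many responses and rewards in $[0,1]$.
\end{corollary}

\begin{proof}
The first inequality is the result just quoted, and the second is Theorem~\ref{thm:exact}. The third follows from Theorem~\ref{thm:slack}, because $F_N(d)$ is the supremum of $\E[\widehat D_N]$ at divergence $d$. The pairs that approach this supremum in Proposition~\ref{prop:sharp} are Soft Best-of-$N$ instances on $\{0,\dots,n\}$, with $r(j)=1-j/n$ and $\beta=n\log n$.
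\end{proof}

The corollary can also be read in reverse. For $N\ge2$, the function $F_N$ increases strictly from $0$ to $\log N$; see \eqref{eq:Fprime}. Hence $d_\beta\ge F_N^{-1}(\E[\widehat D_N])$. This is the best lower bound on the population divergence that depends only on $N$ and the certificate.

\section{Relative Entropy Coding}

\paragraph{Setup.}
Let $(X,Y)\sim p_{X,Y}$ have finite mutual information $I(X;Y)$, measured in bits. Assume that each $p_{Y|X=x}$ has the same support as $p_Y$. In the CE-ISC scheme of \citet{phan2024}, an encoder and a decoder share $N$ draws from $p_Y$. On seeing $X=x$, the encoder resamples one draw by SNIS with target $p_{Y|X=x}$ and identifies it by a positive integer $J$. Theorem~1 of that paper states that
\begin{equation}\label{eq:ceisc}
\E[\log_2J\mid X=x]\le(\log_2e)\,\E[\widehat D_{N,x}]+\delta,
\qquad\delta\defeq1+\frac{\log_2e}e,
\end{equation}
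where $\widehat D_{N,x}$ is the estimator for this target, in nats. From \eqref{eq:old}, \citet{phan2026} deduce that the entropy of $J$ in bits satisfies $H(J)\le I(X;Y)+\log_2(I(X;Y)+2)+5$.

\begin{corollary}[Coding Cost]
Let $d(x)\defeq\KL(p_{Y|X=x}\|p_Y)$ and
\[
\eta_N\defeq(\log_2e)\,\E\Big[\min\Big\{C^\star,\ \kappa\,\frac{e^{d(X)}-1}{N+1}\Big\}\Big].
\]
Then $\eta_N<0.21$, $\eta_N\to0$ as $N\to\infty$, and
\[
H(J)\le I(X;Y)+\eta_N+\log_2\big(I(X;Y)+\eta_N+1\big)+4 .
\]
\end{corollary}

\begin{proof}
The claims about $\eta_N$ follow from \eqref{eq:numC} and dominated convergence. Put $b\defeq I(X;Y)+\eta_N$. Theorem~\ref{thm:slack} and \eqref{eq:ceisc} give $\E[\log_2J]\le b+\delta$. Every random positive integer satisfies $H(J)\le\E[\log_2J]+\log_2(\E[\log_2J]+1)+1$ \citep{li2018}. Finally, $b+\delta+1\le(b+1)(1+\delta)$ and $\delta+1+\log_2(1+\delta)<4$.
\end{proof}

\section{Related Work}

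The closest work is \citet{phan2026}, which proves \eqref{eq:old} by the chain rule for relative entropy and a contraction argument. We know of no later improvement. The rare-component experiments in that paper point toward the extremal configuration found here, and both applications above are taken from it. Earlier, \citet{phan2024} bounded the slack by $\Delta/N$, where $\Delta$ depends on the supremum and on higher moments of the weights. Inequality \eqref{eq:rate} has the same rate and depends only on the divergence. The estimator itself was used to adapt proposals by \citet{cappe2008} and \citet{cornebise2008}. The scale $N\approx e^{d}$, at which the worst slack occurs, is the sample-size threshold of \citet{chatterjee2018}. Moment-based bounds for other SNIS quantities are given by \citet{agapiou2017}.

Two ingredients of our proof are classical. The first is to express expected power sums of normalized variables through the Laplace transform, as in \citet{derrida1997} and \citet{fuchs2001}. Its Shannon version is equivalent to the formula for entropy as the expected winning Gumbel perturbation \citep{maji2014}. The second is the Chebyshev--Markov method of bounding an expectation by a function that touches the integrand at the atoms of the extremal law \citep{karlin1966}. Binomial and Poisson extremizers are also familiar from inequalities for unnormalized sums of nonnegative variables; see, for example, \citet{pinelis2016}. What is new here is to compare two weight laws at equal \emph{values} of their Laplace transforms, together with the minorant in Lemma~\ref{lem:minorant} that makes this comparison exact.

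\section{Conclusion}

Given the sample size and the KL divergence, the worst case of $\E[\widehat D_N]$ is the binomial expression \eqref{eq:F}. This determines the optimal universal slack and gives a $1/N$ bound without further moment conditions. The same configuration is extremal for every finite positive R\'enyi order.

The proof uses the fact that the weights are identically distributed. We do not know whether $C^\star$ remains valid for multiple importance sampling, where the draws come from different proposals. We also leave open the exact worst case of the policy divergence $\KL(\pi_{N,\beta}\|\pi_0)$, which Corollary~\ref{cor:sbon} only bounds.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{An Integral Representation}\label{app:rep}

We treat all orders at once. Fix $\alpha>0$; the case $\alpha=1$ suffices for Theorems~\ref{thm:exact} and~\ref{thm:slack}. For $x>0$ define
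\[
L(x)\defeq\begin{cases}\log x,&\alpha=1,\\[2pt] \dfrac{x^{\alpha-1}-1}{\alpha-1},&\alpha\ne1,\end{cases}
\qquad
\varphi(x)\defeq\begin{cases}\log x+\gamma,&\alpha=1,\\[2pt] \dfrac{x^{\alpha-1}/\Gamma(\alpha)-1}{\alpha-1},&\alpha\ne1,\end{cases}
\]
where $\gamma=-\int_0^\infty e^{-y}\log y\,dy$ is Euler's constant. The function $\varphi$ is continuous, strictly increasing and integrable near $0$. It is chosen so that
\begin{equation}\label{eq:phiL}
\int_0^\infty\varphi(xy)e^{-y}\,dy=L(x),\qquad x>0.
\end{equation}
The Tsallis entropy of a probability vector is
\[
T(\lambda)\defeq-\sum_{i:\lambda_i>0}\lambda_iL(\lambda_i).
\]
It equals $H(\lambda)$ for $\alpha=1$ and $(1-\sum_i\lambda_i^\alpha)/(\alpha-1)$ otherwise. It is continuous on the simplex, and its value at a uniform distribution on $k$ points is $-L(1/k)$.

For $x\ge0$ put
\[
u(x)\defeq1-e^{-x},\qquad G(x)\defeq-\int_0^x\varphi(y)e^{-y}\,dy .
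\]
We have $G(0)=0$, and \eqref{eq:phiL} gives $G(\infty)=-L(1)=0$. Since $\varphi$ is strictly increasing, $G$ first increases and then decreases. Hence $G$ is bounded and
\begin{equation}\label{eq:Gpos}
G(x)>0\qquad\text{for all }x>0.
\end{equation}
Define $g$ on $[0,1)$ by $g(u(x))=G(x)$. Then
\begin{equation}\label{eq:gprime}
g'(u(x))=-\varphi(x),\qquad x>0,
\end{equation}
so $g$ is concave.

The next lemma allows zero weights, because the extremal law has an atom at zero.

\begin{lemma}[Representation]\label{lem:rep}
Let $N\ge2$, and let $W,W_1,\dots,W_N$ be i.i.d., nonnegative and integrable. Let $S=\sum_iW_i$ and $\lambda_i=W_i/S$, with the convention $T(\lambda)=0$ when $S=0$. Put $s(t)\defeq\E[u(tW)]$. Then
\[
\E[T(\lambda)]=N(N-1)\int_0^\infty\E[G(tW)]\,(1-s(t))^{N-2}s'(t)\,dt .
\]
\end{lemma}

\begin{proof}
Terms with $W_1=0$ are read as $0$ throughout. When $W_1>0$, the substitution $y=tS$ and \eqref{eq:phiL} give
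\[
\int_0^\infty W_1\varphi(tW_1)e^{-tS}\,dt=\lambda_1\int_0^\infty\varphi(\lambda_1y)e^{-y}\,dy=\lambda_1L(\lambda_1).
\]
With $|\varphi|$ in place of $\varphi$, the middle expression is bounded uniformly over $\lambda_1\in(0,1]$, so Fubini's theorem applies. By symmetry and independence,
\[
\E[T(\lambda)]=N\,\E\Big[\int_0^\infty-W\varphi(tW)e^{-tW}\,(1-s(t))^{N-1}\,dt\Big].
\]
For fixed $W>0$, the factor $-W\varphi(tW)e^{-tW}$ is the derivative of $t\mapsto G(tW)$, a function that vanishes at $0$ and at $\infty$. Also, $s$ is continuously differentiable, with $s'(t)=\E[We^{-tW}]\ge0$. Integration by parts turns the inner integral into
\[
(N-1)\int_0^\infty G(tW)(1-s(t))^{N-2}s'(t)\,dt .
\]
This integrand is nonnegative, so Tonelli's theorem completes the proof.
\end{proof}

\section{A Minorant Lemma}

For $x\ge0$ let
\begin{equation}\label{eq:Psi}
\Psi(x)\defeq\int_0^x\varphi(y)\,dy=
\begin{cases}x\log x+(\gamma-1)x,&\alpha=1,\\[2pt]
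\dfrac{x^\alpha/\Gamma(\alpha+1)-x}{\alpha-1},&\alpha\ne1.\end{cases}
\end{equation}
We bound $G$ from below by a linear combination of $u(x)$, $x$ and $\Psi(x)$ that touches it at $0$ and at a prescribed point.

\begin{lemma}[Minorant]\label{lem:minorant}
For every $z>0$ there is a constant $c$ such that the function
\[
\rho(x)\defeq G(x)+\varphi(z)u(x)+c\big(\Psi(x)-\varphi(z)x\big)
\]
satisfies $\rho(0)=\rho(z)=0$ and $\rho(x)\ge0$ for all $x\ge0$.
\end{lemma}

\begin{proof}
For any $c$, the function $\rho$ is continuous on $[0,\infty)$, vanishes at $0$, and has derivative
\[
\rho'(x)=(c-e^{-x})\big(\varphi(x)-\varphi(z)\big),\qquad x>0 .
\]
We obtain $\rho(z)=0$ by choosing
\[
c=\frac{\int_0^ze^{-y}\,(\varphi(z)-\varphi(y))\,dy}{\int_0^z(\varphi(z)-\varphi(y))\,dy}.
\]
This is an average of $e^{-y}$ over $(0,z)$ with a positive weight function, so $c=e^{-x_0}$ for some $x_0\in(0,z)$. Therefore $\rho'$ is positive on $(0,x_0)$, negative on $(x_0,z)$ and positive on $(z,\infty)$. Together with $\rho(0)=\rho(z)=0$, this gives $\rho\ge0$.
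\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{app:thm1}

\subsection{Proof Overview}

We prove the following two statements for every $\alpha>0$. In both, $N\ge2$, $d\in[0,\infty)$, $\eps\defeq e^{-d}$ and $B\sim\Bin(N,\eps)$.

\begin{proposition}[Comparison]\label{prop:compare}
If $D_\alpha(p\|q)=d$, then
\[
\E[T(\lambda)]\ge-\E\Big[L\Big(\frac1{B\vee1}\Big)\Big].
\]
The inequality is strict when $d>0$.
\end{proposition}

\begin{proposition}[Sharpness]\label{prop:sharp}
If $d>0$, there is a sequence of pairs $(p,q)$ on finite sets, each with full support and $D_\alpha(p\|q)=d$, along which $\E[T(\lambda)]\to-\E[L(1/(B\vee1))]$.
\end{proposition}

For the comparison, let $W=w(X)$ with $X\sim q$, and introduce the two-point variable
\[
W^\star=\begin{cases}1/\eps&\text{with probability }\eps,\\0&\text{with probability }1-\eps.\end{cases}
\]
We apply Lemma~\ref{lem:rep} to both $W$ and $W^\star$, and in each integral we take $s$ as the variable of integration. The two integrals then have the same kernel $(1-s)^{N-2}$. Lemma~\ref{lem:minorant} shows that their integrands are ordered at every point.

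\subsection{Bounding the Integrand}

Let $s(t)=\E[u(tW)]$. We claim that
\begin{equation}\label{eq:pointwise}
\E[G(tW)]\ge\eps\,g\Big(\frac{s(t)}\eps\Big)\qquad\text{whenever }t>0\text{ and }s(t)<\eps .
\end{equation}

Both $W$ and $W^\star$ have mean $1$. If $\alpha=1$, then $\E[W^\star\log W^\star]=d=\E[W\log W]$. If $\alpha\ne1$, then $\E[(W^\star)^\alpha]=e^{(\alpha-1)d}=\E[W^\alpha]$. In either case \eqref{eq:Psi} gives
\begin{equation}\label{eq:match}
\E[tW]=\E[tW^\star],\qquad\E[\Psi(tW)]=\E[\Psi(tW^\star)],
\end{equation}
and all these expectations are finite.

Apply Lemma~\ref{lem:minorant} with $z=t/\eps$. Since $tW^\star\in\{0,z\}$, we have
\[
\E[\rho(tW)]\ge0=\E[\rho(tW^\star)].
\]
By \eqref{eq:match}, the terms containing $c$ are the same on both sides. Cancelling them leaves
\[
\E[G(tW)]+\varphi(z)s(t)\ge\eps G(z)+\eps\varphi(z)u(z).
\]
Put $v=u(z)$. Using \eqref{eq:gprime} and then the concavity of $g$,
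\[
\E[G(tW)]\ge\eps\Big[g(v)+g'(v)\Big(\frac{s(t)}\eps-v\Big)\Big]\ge\eps\,g\Big(\frac{s(t)}\eps\Big).
\]
This proves \eqref{eq:pointwise}.

\subsection{Proof of Proposition \ref{prop:compare}}

Since $W>0$ almost surely, $s$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$. In Lemma~\ref{lem:rep}, discard the range where $s(t)\ge\eps$. By \eqref{eq:Gpos}, the discarded part is nonnegative, and it is positive if $\eps<1$. On the remaining range, use \eqref{eq:pointwise} and substitute $\sigma=s(t)$. This yields
\begin{equation}\label{eq:lower}
\E[T(\lambda)]\ge N(N-1)\int_0^\eps\eps\,g(\sigma/\eps)\,(1-\sigma)^{N-2}\,d\sigma,
\end{equation}
with strict inequality if $d>0$.

Now apply Lemma~\ref{lem:rep} to $W^\star$. The function $s^\star(t)\defeq\E[u(tW^\star)]=\eps u(t/\eps)$ is an increasing bijection from $(0,\infty)$ onto $(0,\eps)$, and
\[
\E[G(tW^\star)]=\eps G(t/\eps)=\eps\,g(s^\star(t)/\eps).
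\]
So the right side of \eqref{eq:lower} equals $\E[T(\lambda^\star)]$, where $\lambda^\star$ is formed from $N$ independent copies of $W^\star$. The number $B$ of nonzero copies is $\Bin(N,\eps)$. If $B\ge1$, then $\lambda^\star$ is uniform on $B$ points. If $B=0$, then $T(\lambda^\star)=0=-L(1)$ by convention. In both cases $T(\lambda^\star)=-L(1/(B\vee1))$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

For $n\ge2$ and $a\in(0,1)$, define distributions on $\{0,1,\dots,n\}$ by
\[
q(0)=a,\qquad q(j)=\frac{1-a}n\quad(1\le j\le n),\qquad p(j)\propto q(j)\,n^{-j}.
\]

\paragraph{Matching the divergence.}
Let $V=n^{-X}$ with $X\sim q$, so that $W=V/\E[V]$. The variable $V$ equals $1$ with probability $a$ and is at most $1/n$ otherwise. For fixed $a$, as $n\to\infty$, we therefore have $\E[V]\to a$, $\E[V^\alpha]\to a$ and $\E[V\log V]\to0$. It follows that $D_\alpha(p\|q)\to-\log a$.

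For fixed $n$, the divergence is continuous in $a$. Given a small $\eta>0$ and all large $n$, it exceeds $d$ at $a=\eps-\eta$ and is below $d$ at $a=\eps+\eta$. By the intermediate value theorem, we can choose $a_n\to\eps$ so that $D_\alpha(p\|q)=d$ for all large $n$.

\paragraph{The limiting entropy.}
Let $B_n\sim\Bin(N,a_n)$ be the number of draws equal to $0$. With probability at least $1-\binom N2/n$, no nonzero state is drawn twice. On that event, the smallest state drawn occurs exactly $B_n\vee1$ times. Every other draw has at most $1/n$ times its weight. Hence $\lambda$ is within $\ell^1$ distance $2N/n$ of a uniform distribution on $B_n\vee1$ points. Since $T$ is bounded and uniformly continuous on the simplex,
\[
\E[T(\lambda)]=-\E\Big[L\Big(\frac1{B_n\vee1}\Big)\Big]+o(1)\longrightarrow-\E\Big[L\Big(\frac1{B\vee1}\Big)\Big].
\]
This proves the proposition. \qed

\subsection{The Range of the Expectation}

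Take $\alpha=1$, so that $\E[\widehat D_N]=\log N-\E[T(\lambda)]$. For $N\ge2$, Proposition~\ref{prop:compare} is the inequality in Theorem~\ref{thm:exact}. For $N=1$, both sides of that inequality are $0$.

Fix $N\ge2$ and $d>0$, and let $\mathcal V$ be the set of values of $\E[\widehat D_N]$ over pairs with divergence $d$. Since $d>0$, the weight is not constant, so $\Pr(W_1\ne W_2)>0$ and $\E[\widehat D_N]>0$. With Propositions~\ref{prop:compare} and~\ref{prop:sharp}, this gives $\mathcal V\subseteq(0,F_N(d))$ and $\sup\mathcal V=F_N(d)$.

To see that $\inf\mathcal V=0$, work on $\{0,1\}$ with $q(1)=\eta\in(0,e^{-d})$. As $p(1)$ runs from $\eta$ to $1$, the divergence runs continuously from $0$ to $\log(1/\eta)>d$. So some $p(1)\in(\eta,1)$ gives divergence $d$. The estimator vanishes unless state $1$ is drawn, and hence $\E[\widehat D_N]\le N\eta\log N$. Now let $\eta\to0$.

Finally, $\mathcal V$ is an interval. Place two pairs $(p_0,q_0)$ and $(p_1,q_1)$ of divergence $d$ on disjoint spaces. For $\theta\in[0,1]$, put $p=\theta p_1+(1-\theta)p_0$ and $q=\theta q_1+(1-\theta)q_0$. The law of $W$ is the corresponding mixture of the two original laws. The divergence thus remains $d$, while $\E[\widehat D_N]$ is a polynomial in $\theta$ joining the two original values. Hence $\mathcal V=(0,F_N(d))$. \qed

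\section{Proof of Theorem \ref{thm:slack}}\label{app:thm2}

\subsection{The Optimal Universal Constant}

We again allow any $\alpha>0$. For a positive random variable $Z$, let
\[
M_1(Z)\defeq\E[\log Z],\qquad M_\alpha(Z)\defeq\frac{\log\E[Z^{\alpha-1}]}{\alpha-1}\quad(\alpha\ne1).
\]
In each case $M_\alpha(Z)$ is a continuous, strictly increasing function of $\E[L(Z)]$. Write $F_{N,1}\defeq F_N$ and $\Delta_\alpha(m)\defeq M_\alpha(m/(K_m\vee1))$. With $\eps=e^{-d}$ and $B\sim\Bin(N,\eps)$, we have
\[
F_{N,\alpha}(d)-d=M_\alpha\Big(\frac{N\eps}{B\vee1}\Big).
\]

\begin{lemma}[Poisson Domination]\label{lem:poisson}
For $N\ge1$ and $d>0$,
\[
F_{N,\alpha}(d)-d<\Delta_\alpha\big(-N\log(1-e^{-d})\big).
\]
Conversely, for fixed $m>0$ and $d_N=\log(N/m)$, we have $F_{N,\alpha}(d_N)-d_N\to\Delta_\alpha(m)$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Let $m=-N\log(1-\eps)$, and let $P_1,\dots,P_N$ be independent Poisson variables of mean $m/N$. Then $K=\sum_iP_i$ is Poisson with mean $m$, and $B=\#\{i:P_i\ge1\}$ is $\Bin(N,\eps)$. Put
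\[
\mu\defeq\E[P_1\mid P_1\ge1]=\frac m{N\eps}>1 .
\]
The conditional mean $\E[K\vee1\mid B]$ equals $\mu B$ when $B\ge1$ and equals $1$ when $B=0$. So it is at most $\mu(B\vee1)$. The inequality is strict on $\{B=0\}$, which has positive probability.

The function $k\mapsto L(m/k)$ has derivative $-m^{\alpha-1}k^{-\alpha}$, so it is strictly decreasing and convex on $(0,\infty)$. By Jensen's inequality conditional on $B$,
\[
\E\Big[L\Big(\frac m{K\vee1}\Big)\Big]
\ge\E\Big[L\Big(\frac m{\E[K\vee1\mid B]}\Big)\Big]
>\E\Big[L\Big(\frac{N\eps}{B\vee1}\Big)\Big].
\]
This is the first claim.

For the second, $\Bin(N,m/N)$ converges in law to $K_m$ and has second moment at most $m+m^2$. The function $k\mapsto L(m/(k\vee1))$ grows at most linearly in absolute value. Its expectations therefore converge.
\end{proof}

Now take $\alpha=1$, so that $C^\star=\max_m\Delta_1(m)$. For $d>0$, Theorem~\ref{thm:exact} and Lemma~\ref{lem:poisson} give $\E[\widehat D_N]-d\le F_N(d)-d<C^\star$. For $d=0$, we have $\widehat D_N=0<C^\star$. This proves \eqref{eq:const}.

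The second part of the lemma shows that $\sup_{N\ge2,\,d>0}(F_N(d)-d)=C^\star$. Each $F_N(d)$ is approached by actual pairs, so no smaller constant works.

\subsection{The Dependence on the Sample Size}

Let $\ell(k)\defeq\log(k\vee1)$. Put $a_0\defeq0$ and $a_k\defeq k(\ell(k)-\ell(k-1))$ for $k\ge1$. Then $a_1=0$, and
\begin{equation}\label{eq:ak}
a_k-1=k\log\frac k{k-1}-1=\sum_{j\ge1}\frac1{(j+1)k^j},\qquad k\ge2 .
\end{equation}
With $B\sim\Bin(N,\eps)$ and $B'\sim\Bin(N-1,\eps)$,
\[
\frac{\partial}{\partial\eps}\E[\ell(B)]=N\,\E[\ell(B'+1)-\ell(B')]=\frac{\E[a_B]}\eps .
\]
The last step uses $N\eps\Pr(B'=k-1)=k\Pr(B=k)$. Substituting $\eps=e^{-d}$ gives
\begin{equation}\label{eq:Fprime}
F_N'(d)=\E[a_B],\qquad F_N(0)=0 .
\end{equation}

For every $j\ge1$, the ratio $(k+1)/k^j$ decreases in $k$. By \eqref{eq:ak}, the product $(k+1)(a_k-1)$ therefore decreases for $k\ge2$. At $k=2$ it equals $3(2\log2-1)=\kappa$, and for $k\le1$ it is negative. Hence $a_k-1\le\kappa/(k+1)$ for all $k\ge0$. The binomial theorem gives
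\begin{equation}\label{eq:inv}
\E\Big[\frac1{B+1}\Big]=\frac{1-(1-\eps)^{N+1}}{(N+1)\eps},
\qquad
\E\Big[\frac1{(B+1)(B+2)}\Big]\le\frac1{(N+1)(N+2)\eps^2}.
\end{equation}
Thus $F_N'(x)-1\le\kappa e^x/(N+1)$ for all $x\ge0$. Integrating over $[0,d]$ and applying Theorem~\ref{thm:exact} proves \eqref{eq:rate}.

To see that $\kappa$ is optimal, take $N=2$. Then $F_2(d)=(1-e^{-2d})\log2$, so
\[
\lim_{d\downarrow0}\frac{3\,(F_2(d)-d)}{e^d-1}=3(2\log2-1)=\kappa .
\]

Finally, by \eqref{eq:ak} there is an absolute constant $c_0$ such that
\[
\Big|a_k-1-\frac1{2(k+1)}\Big|\le\frac{c_0}{(k+1)(k+2)}\qquad\text{for all }k\ge0 .
\]
Equations \eqref{eq:Fprime} and \eqref{eq:inv} then show that $N(F_N'(x)-1)\to e^x/2$ uniformly on $[0,d]$. Integration gives $N(F_N(d)-d)\to(e^d-1)/2$. \qed

\section{Proof of Theorem \ref{thm:renyi}}\label{app:thm3}

If $N=1$ or $d=0$, then $R_{N,\alpha}=F_{N,\alpha}(d)=0$. In general,
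\[
R_{N,\alpha}=\log N+\frac1{\alpha-1}\log\big(1-(\alpha-1)\E[T(\lambda)]\big).
\]
For either sign of $\alpha-1$, this is a continuous decreasing function of $\E[T(\lambda)]$. Its value at $-\E[L(1/(B\vee1))]$ is $F_{N,\alpha}(d)$. Propositions~\ref{prop:compare} and~\ref{prop:sharp} therefore give the bound and its sharpness.

It follows that $C_\alpha=\sup_{N,d}(F_{N,\alpha}(d)-d)$. By continuity we may restrict to $d>0$, and Lemma~\ref{lem:poisson} then gives $C_\alpha=\sup_m\Delta_\alpha(m)$.

It remains to check that this supremum is finite. Choose an integer $j\ge\max(1,\alpha-1)$. By the power mean inequality, $\Delta_\alpha\le\Delta_{j+1}$. Since $k+i\le(i+1)(k\vee1)$ for $k\ge0$ and $i\ge1$,
\[
\E\Big[\Big(\frac m{K_m\vee1}\Big)^j\Big]\le(j+1)!\;\E\Big[\frac{m^jK_m!}{(K_m+j)!}\Big]=(j+1)!\,\Pr(K_m\ge j).
\]
Hence $C_\alpha\le j^{-1}\log((j+1)!)<\infty$. \qed

\section{Evaluation of the Constant}\label{app:num}

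Write $\Delta=\Delta_1$, and define
\[
\Lambda(m)\defeq\sum_{k\ge2}\frac{m^k}{k!}\log k,\qquad A(m)\defeq\sum_{k\ge2}\frac{m^k}{k!}(a_k-1).
\]
Then $\Delta(m)=\log m-e^{-m}\Lambda(m)$, and
\[
\Delta'(m)=\frac1m-\E[\ell(K_m+1)-\ell(K_m)]=\frac{\E[1-a_{K_m}]}m=e^{-m}Q(m),
\qquad Q(m)\defeq\frac{1+m-A(m)}m .
\]
By \eqref{eq:ak}, the coefficients of $A$ are positive. So $Q(m)=1/m+1-A(m)/m$ decreases strictly from $+\infty$ to $-\infty$. Its only zero $m^\star$ is the unique maximizer of $\Delta$.

The table lists the terms of the three series we need, each to within $10^{-5}$.
\begin{center}
\begin{tabular}{cccc}
\toprule
$k$&$A(3.1)$&$A(3.2)$&$\Lambda(3.2)$\\
\midrule
2&1.85614&1.97783&3.54891\\
3&1.07444&1.18181&5.99989\\
4&0.58000&0.65854&6.05681\\
5&0.27608&0.32357&4.50031\\
6&0.11578&0.14008&2.67207\\
7&0.04315&0.05389&1.32661\\
8&0.01444&0.01861&0.56706\\
9&0.00438&0.00582&0.21304\\
10&0.00121&0.00166&0.07144\\
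11--15 (sum)&0.00040&0.00057&0.02958\\
\bottomrule
\end{tabular}
\end{center}
In $\Lambda(3.2)$, the term $k=16$ is below $2\cdot10^{-5}$, and each later term is less than one fifth of the one before. So the omitted tail is below $3\cdot10^{-5}$. Since $0<a_k-1<\log k$ for $k\ge2$, the same holds for the other two series. Consequently,
\[
3.965<A(3.1)<3.967,\qquad4.362<A(3.2)<4.363,\qquad24.985<\Lambda(3.2)<24.987 .
\]

The first two estimates give $Q(3.1)>0>Q(3.2)>-0.051$, so $m^\star\in(3.1,3.2)$. The third, with $\log3.2=1.163150\ldots$ and $e^{-3.2}=0.0407622\ldots$, gives
\[
0.14462<\Delta(3.2)<0.14471 .
\]
On $[m^\star,3.2]$ we have $|\Delta'|\le0.051\,e^{-3.1}<0.0023$. Therefore
\[
0.14462<\Delta(3.2)\le C^\star\le\Delta(3.2)+0.1\times0.0023<0.14494,
\]
which proves \eqref{eq:numC}.

\end{document}
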